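# Which Taskonomies Are Possible? The Direction of Multi-Task Transfer in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

When task A helps task B but B hurts A, what decides the direction, and can such one-way effects form a cycle? We answer both questions for hard parameter sharing in high-dimensional linear regression. Without covariate shift, the two gains obey a reciprocity law. It forces one-way transfer to run from the task with the smaller single-task prediction loss to the task with the larger one. Under a covariate shift with determinant one and condition number $\kappa$, transfer can run against this order only if the two losses are within a factor $(1+\kappa)/2$, and this factor is optimal. We then determine which directed graphs can record who helps whom. Model shift alone allows exactly the graphs whose one-way arcs are acyclic. Covariate shift alone allows exactly the graphs whose missing arcs are acyclic. Together they allow every graph, and even every pattern of gains and losses over all groups of tasks, however small the covariate shift.

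## 1 Introduction

Empirical studies of multi-task and transfer learning often summarize their findings in a directed graph, with an arc from one task to another when the first helps the second [2, 3]. These graphs are not symmetric: a task can help another and be hurt by it [4]. Theory has mostly examined one arc at a time. For linear regression, sharp conditions for positive transfer to a fixed target are known [1, 5, 6]. They do not say how the arcs constrain each other.

The manuscript [1] suggests that a constraint exists. Its Section 5.2 predicts positive transfer when the source's single-task accuracy exceeds the target's by a threshold, and supports this rule by experiment. Such a rule presupposes that tasks can be ranked. It would fail for three tasks that help each other in a cycle, like rock, paper and scissors. We ask whether a ranking exists in the model of [1], and more generally which graphs that model can produce.

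We consider $t$ tasks $Y_i=X_i\beta_i+\varepsilon_i$ in dimension $p$. Task $i$ has $n_i\approx\rho_ip$ samples, feature covariance $\Sigma_i$ and noise variance $\sigma_i^2$. A group $S$ of tasks is trained by hard parameter sharing in the form used in [5]:

$$\hat\beta_S=\arg\min_{\beta\in\mathbb R^p}\sum_{i\in S}\|X_i\beta-Y_i\|^2. \tag{1.1}$$

**Main results.** The direction of transfer is governed by the single-task prediction loss, with label noise included:

$$L_i=\frac{\sigma_i^2\rho_i}{\rho_i-1}.$$

- First, suppose that task 1 helps task 2 but not conversely. Without covariate shift we show that $L_1<L_2$, whatever the sample ratios, noise levels and models. Under a shift with determinant one and condition number $\kappa$, we show that $L_1<\frac{1+\kappa}{2}L_2$, and that the constant is optimal (Theorem 3.2).
- Second, we characterize the possible graphs under model shift, under covariate shift, and under both (Theorem 4.1). A cycle of one-way arcs needs both kinds of shift.
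- Finally, we consider larger groups. Without covariate shift, the pairwise outcomes determine the outcome of every group. With an arbitrarily small covariate shift, the effect of every group on each of its members can be given any sign (Theorem 4.3).

## 2 Preliminaries

**Assumption 2.1.** The number of tasks is fixed and $p\to\infty$. All features and noise variables are independent. For task $i$ they have laws $N(0,\Sigma_i)$ and $N(0,\sigma_i^2)$, with $\sigma_i>0$ fixed. Moreover $n_i/p\to\rho_i\in(1,\infty)$, and $\|\beta_i\|$, $\|\Sigma_i\|$, $\|\Sigma_i^{-1}\|$ are bounded.

For $j\in S$, define the test error, prediction loss and gain by

$$te_j(S)=\mathbb E\|\hat\beta_S-\beta_j\|_{\Sigma_j}^2,\qquad L_j(S)=\sigma_j^2+te_j(S),\qquad G_j(S)=L_j(\{j\})-L_j(S).$$

The expectation is over features and noise, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The inverse Wishart mean gives $te_j(\{j\})=\sigma_j^2p/(n_j-p-1)$, so $L_j(\{j\})\to L_j$.

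Task $i$ *helps* task $j$ if $\liminf_p G_j(\{i,j\})>0$, and *hurts* it if $\limsup_p G_j(\{i,j\})<0$. The *transfer graph* contains the arc $(i,j)$ when $i$ helps $j$. Any other ordered pair of distinct tasks is a *missing arc*. An arc is *one-way* if its reverse is missing. Directed cycles may have length two.

**Notations.** There is *no model shift* if all $\beta_i$ are equal, and *no covariate shift* if all $\Sigma_i$ are equal. For two tasks we write $G_j=G_j(\{1,2\})$ and, following [1], $M=\Sigma_1^{1/2}\Sigma_2^{-1/2}$. The determinant and condition number of the shift are those of $M^\top M$.

## 3 A Technical Tool to Compare the Two Directions of Transfer

Fix a group $S$ and let $Q=(\sum_{i\in S}X_i^\top X_i)^{-1}$. For $i,j\in S$, set

$$R_i=\mathbb E\operatorname{Tr}[\Sigma_iQ],\qquad a_i=\frac{n_i}{p(1+R_i)},\qquad A=\sum_{i\in S}a_i\Sigma_i,\qquad H_i=a_iA^{-1/2}\Sigma_iA^{-1/2},$$

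$$h_i=\frac{\operatorname{Tr}H_i}{p},\qquad q_{ij}=\frac{\operatorname{Tr}[H_iH_j]}{p},\qquad \bar\beta=A^{-1}\sum_{i\in S}a_i\Sigma_i\beta_i,\qquad B_j=\|\bar\beta-\beta_j\|_{\Sigma_j}^2 .$$

The matrix $H_i$ is the share of task $i$ in the fit. We have $\sum_iH_i=\mathrm{Id}$, $q_{ij}\ge0$ and $\sum_iq_{ij}=h_j$.

**Lemma 3.1.** *Under Assumption 2.1, each $a_j$ is bounded above and away from zero, and*

$$R_j=h_j/a_j+o(1),\qquad a_j+h_j=\rho_j+o(1), \tag{3.1}$$

$$te_j(S)=B_j+\sum_{i\in S}\frac{a_iq_{ij}}{a_j\rho_i}\,L_i(S)+o(1). \tag{3.2}$$

For two tasks, (3.1) is the fixed-point equation of [1, Lemma A.3]. Formulas of the type (3.2) appear in [5, 8, 9]. We claim no novelty for the lemma, and prove the version we need in Appendix C.

Put $u_i=a_iL_i/\rho_i$ and $g_i=a_iG_i(S)/\rho_i$. Then $a_jL_j(S)=\rho_j(u_j-g_j)+o(1)$ and $a_j\sigma_j^2=(\rho_j-1)u_j$. Multiplying (3.2) by $a_j$ gives

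$$\rho_jg_j-\sum_{i\in S}q_{ij}g_i=u_j-\sum_{i\in S}q_{ij}u_i-a_jB_j+o(1). \tag{3.3}$$

The matrix on the left is diagonally dominant with margin at least $\min_j\rho_j-1$, so its inverse is bounded. The models $\beta_i$ enter only through the $B_j$. Eliminating these gives our main inequality.

**Theorem 3.2.** *Consider two tasks under Assumption 2.1, and let $\kappa,\mu\ge1$. Suppose that $M^\top M$ has condition number at most $\kappa$ and determinant at most $\mu^p$. If task 1 helps task 2 and task 2 does not help task 1, then*

$$L_1<\sqrt\mu\cdot\frac{1+\kappa}{2}\cdot L_2 .$$

*The constant cannot be lowered when $\mu=1$, for any $\kappa$, or when $\kappa=1$, for any $\mu$.*

The determinant condition is the one in [1, Proposition 4.3]. The bound does not depend on the models or on the sample ratios, which may be arbitrarily close to one. We do not claim optimality when both $\kappa$ and $\mu$ exceed one.

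The proof, in Appendix A.1, bounds $L_1/L_2$ by a product of two factors. The first measures how unevenly the bias can fall on the two tasks. The second is a high-dimensional effect: fitting uses up different fractions of the two samples. The first factor alone can approach $(1+\kappa)/2$, and the second can exceed $\sqrt\mu$. The main step is to show that whatever the second factor gains, the first loses.

**No covariate shift.** Here the inequality comes from an identity, and it has a finite-sample form.

**Proposition 3.3 (Reciprocity).** *Suppose $\Sigma_1=\Sigma_2$, and let $\rho=\rho_1+\rho_2$.*

*(a) For all models $\beta_1,\beta_2$,*

$$\Big(1+(\rho-1)\frac{\rho_2}{\rho_1}\Big)G_2-\Big(1+(\rho-1)\frac{\rho_1}{\rho_2}\Big)G_1=2(L_2-L_1)+o(1). \tag{3.4}$$

*(b) For every $p\ge1$ and $n_1,n_2\ge p+2$, if $G_2>0\ge G_1$ then $L_1(\{1\})<\frac{n_2}{n_2-1}L_2(\{2\})$.*

**Extension.** The two-task estimator of [1] has scalar output heads. For a fixed ratio $v\ne0$ of source head to target head, it equals (1.1) with $(\Sigma_1,\beta_1)$ replaced by $(v^2\Sigma_1,\beta_1/v)$. Theorem 3.2 therefore holds for it with $\mu$ replaced by $\max(1,v^2\mu)$. We do not analyze data-dependent ratios.

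## 4 Theoretical Implications

Section 4.1 classifies transfer graphs. Section 4.2 treats groups of more than two tasks.

### 4.1 Contributing Causes of Cyclic Transfer

**Theorem 4.1.** *Let $\Gamma$ be a directed graph without loops on $\{1,\dots,t\}$.*

*(a) $\Gamma$ is the transfer graph of tasks with no covariate shift if and only if its one-way arcs contain no directed cycle.*

*(b) $\Gamma$ is the transfer graph of tasks with no model shift if and only if its missing arcs contain no directed cycle.*

*(c) If both shifts are allowed, $\Gamma$ is always a transfer graph.*

*In each construction, $i$ hurts $j$ for every missing arc $(i,j)$. In (b) and (c), every pairwise shift can have determinant one and condition number below any given $\kappa>1$.*

The reverse of a cycle of one-way arcs is a cycle of missing arcs. Hence neither shift can produce such a cycle alone. Part (a) also shows that helping need not be transitive, even when the tasks can be ranked.

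The next example shows that cycles can be strong, even among equally accurate tasks.

**Example 4.2.** Give all tasks the same sample size, with ratio $\rho$, and the same noise variance $\sigma^2$. Let $\tau=\sigma^2/(\rho-1)$ be their limiting single-task test error. For $i\ne j$, put $\chi_{ij}=1$ if $(i,j)$ is an arc of $\Gamma$ and $\chi_{ij}=-1$ otherwise. Put $\chi_{ii}=0$. For $\gamma>1$, take

$$\beta_i=\sqrt\tau\,e_i,\qquad \Sigma_i=\operatorname{diag}(\gamma^{-\chi_{i1}},\dots,\gamma^{-\chi_{it}},1,\dots,1).$$

Then

$$G_j(\{i,j\})\to\frac\tau2\cdot\frac{\gamma-1}{\gamma+1}\Big(\chi_{ij}+\frac{\chi_{ij}+\chi_{ji}}{4\rho-2}\Big). \tag{4.1}$$

For a directed triangle with $\gamma=3$, each task lowers the test error of the next by 25% and raises that of the previous one by 25%.

### 4.2 Implications for Higher-Order Transfer

Training every group is expensive, so larger groups are often chosen from pairwise measurements [2, 3]. Without covariate shift, those measurements contain all the information. Let $\rho_S=\sum_{i\in S}\rho_i$ and $\pi_i=\rho_i/\rho_S$. With a common covariance $\Sigma$, the $R_i$ are equal, so in the limit $H_i=\pi_i\mathrm{Id}$ and $\bar\beta=\sum_i\pi_i\beta_i$. Solving (3.2) gives

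$$te_j(S)=B_j+\frac{1}{\rho_S-1}\sum_{i\in S}\pi_i(\sigma_i^2+B_i)+o(1). \tag{4.2}$$

Here $B_j=\sum_i\pi_iD_{ij}-\frac12\sum_{i,l}\pi_i\pi_lD_{il}+o(1)$, where $D_{ij}=\|\beta_i-\beta_j\|_\Sigma^2$. A pairwise gain is asymptotically a strictly decreasing affine function of $D_{ij}$. So the pairwise gains, together with the $\rho_i$ and $L_i$, determine all gains in the limit.

An arbitrarily small covariate shift can remove every such relation.

**Theorem 4.3.** *Fix $t\ge2$, $\rho>1$, $\sigma>0$ and $\kappa>1$. Give every task $\lceil\rho p\rceil$ samples and noise variance $\sigma^2$. There are $\epsilon_0>0$ and diagonal covariances $\Sigma_1,\dots,\Sigma_t$, with a common spectrum and pairwise shifts of condition number below $\kappa$, such that the following holds. For any numbers $\gamma_{S,j}\in[-\epsilon_0,\epsilon_0]$, there are models $\beta_1,\dots,\beta_t$ of bounded norm with*

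$$G_j(S)\to\gamma_{S,j}\qquad\text{for all }S\text{ with }|S|\ge2\text{ and all }j\in S.$$

For instance, every proper subgroup of two or more tasks can hurt all its members while the full group helps everyone. The constant $\epsilon_0$ depends on $t,\rho,\sigma,\kappa$ and may be small, whereas the gains in Example 4.2 do not shrink with $t$.

The proof has two parts. We first find models at which every group is neutral for every member. We then show that the gains can be moved independently near this point, because each group contributes its own pole to a rational function. See Appendix B.2.

## 5 Practical Implications for Multi-Task Learning

**What single-task accuracy can predict.** Accuracy alone cannot tell whether a pair of tasks transfers, since by (4.2) a large model shift hurts both. It can tell which task benefits when only one does. For this purpose, Theorem 3.2 supplies a threshold on the ratio of losses. Without covariate shift, the ranking by $L_i$ is also forced.

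**Proposition 5.1.** *Suppose $\Sigma_1=\Sigma_2$ and $L_1<L_2$. Then there are models for which task 1 helps task 2 and task 2 hurts task 1.*

For example, take $(\rho_1,\sigma_1^2)=(2,1)$, $(\rho_2,\sigma_2^2)=(11,5)$ and $D_{12}=2$. Task 1 has less data than task 2 and twice its test error, but $L_1=2<5.5=L_2$. Formula (4.2) gives $G_2\approx0.066$ and $G_1\approx-0.819$.

**Removing one-way transfer.** Two tasks with a common covariance can be weighted so that their interests agree, without knowing the model shift.

**Proposition 5.2.** *Suppose $\Sigma_1=\Sigma_2$. Multiply the $i$-th term of (1.1) by*

$$\nu_i=\frac{\theta_i}{\rho_i-\theta_i},\qquad\text{where}\quad\theta_i=\frac{\rho_i/L_i}{\rho_1/L_1+\rho_2/L_2}.$$

*Then, for all models, task 1 helps task 2 if and only if task 2 helps task 1.*

## 6 Related Work

The closest works are [1] and Yang et al. [5], which locate the transition from positive to negative transfer for a fixed target. With equal noise levels, the two-task case of (4.2) is in [5]. Liu et al. [6] give exact finite-sample conditions for one main task under a shared design. Other precise analyses cover mixtures of two populations [8, 9], interpolators [10] and the choice of source covariance [11]. Comparing restricted and unrestricted least squares by mean squared error is classical [12]. To our knowledge, the reciprocity law, the factor $(1+\kappa)/2$ and the characterizations in Section 4 are new. Our results are limited to Gaussian features and unregularized least squares with $\rho_i>1$.

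Lee et al. [7] use the idea that transfer should flow from low-loss to high-loss tasks as a design principle. Hanneke and Kpotufe [13] study the asymmetry of transfer through minimax rates. Donahue and Kleinberg [14] study which groups of learners prefer to share a model. Theorem 4.1(c) is similar in spirit to McGarvey's theorem on majority relations [15]. Appendix C follows the leave-one-out method of El Karoui et al. [16], and (A.6) is a case of an inequality of Karamata [17].

## A Supplementary Materials for the Technical Results

### A.1 Proof of Theorem 3.2

Take $S=\{1,2\}$ and $s=a_2/a_1$. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, which are the reciprocals of those of $M^\top M$. Write $\langle\cdot\rangle$ for the average over these $p$ indices. The AM–GM inequality gives $\langle\lambda\rangle\ge1/\mu$.

We have $H_1+H_2=\mathrm{Id}$, and $H_1^{-1}H_2$ is similar to $s\Sigma_1^{-1}\Sigma_2$. Hence $H_1$ and $H_2$ have a common orthonormal eigenbasis, with respective eigenvalues

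$$w_k=\frac1{1+s\lambda_k},\qquad \eta_k=1-w_k=s\lambda_kw_k .$$

These are bounded away from zero. Let $\lambda_*,w_*,\eta_*$ denote the values at the largest $\lambda_k$. Then $h_1=\langle w\rangle$, $h_2=\langle\eta\rangle$, $q:=q_{12}=\langle\eta w\rangle$ and $q_{jj}=h_j-q$.

**Part I: Eliminating the models.** Let $\delta=A^{1/2}(\beta_1-\beta_2)$, with coordinates $\delta_k$ in the eigenbasis. Since $A^{1/2}(\bar\beta-\beta_2)=H_1\delta$ and $A^{1/2}(\bar\beta-\beta_1)=-H_2\delta$, the system (3.3) reads

$$\begin{aligned}(\rho_2-h_2+q)g_2-qg_1&=(h_1+q)u_2-qu_1-\textstyle\sum_k\eta_kw_k^2\delta_k^2+o(1),\\(\rho_1-h_1+q)g_1-qg_2&=(h_2+q)u_1-qu_2-\textstyle\sum_k\eta_k^2w_k\delta_k^2+o(1).\end{aligned} \tag{A.1}$$

Subtract $w_*$ times the second equation from $\eta_*$ times the first:

$$\begin{aligned}&[\eta_*(\rho_2-h_2)+q]\,g_2-[w_*(\rho_1-h_1)+q]\,g_1\\&\qquad=(\eta_*h_1+q)u_2-(w_*h_2+q)u_1-\textstyle\sum_k\eta_kw_k(\eta_*-\eta_k)\delta_k^2+o(1).\end{aligned} \tag{A.2}$$

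Adding the two equations instead gives

$$(\rho_1-h_1)g_1+(\rho_2-h_2)g_2=h_2u_1+h_1u_2-\textstyle\sum_k\eta_kw_k\delta_k^2+o(1). \tag{A.3}$$

By hypothesis, along a subsequence $g_2$ is bounded below by a positive constant and $g_1\le o(1)$. The sum in (A.2) is nonnegative. Put $r_i=h_i/a_i$, so that $u_i=L_i/(1+r_i)+o(1)$ by (3.1). Then, for some $c>0$ and all large $p$ in the subsequence,

$$\frac{L_1}{L_2}\le F_1F_2-c,\qquad\text{where}\quad F_1=\frac{\eta_*h_1+q}{w_*h_2+q},\quad F_2=\frac{1+r_1}{1+r_2}. \tag{A.4}$$

Let $\kappa_0=\max\lambda_k/\min\lambda_k\le\kappa$ and $\omega=\max w_k/\min w_k\ge1$.

**Part II: The first factor.** A ratio of sums of positive terms is at most the largest termwise ratio. Therefore

$$F_1=\frac{\langle w(\eta_*+\eta)\rangle}{\langle\eta(w_*+w)\rangle}\le\max_k\Big(1+\frac{\lambda_*-\lambda_k}{\lambda_k+\lambda_kw_k/w_*}\Big)=\frac{\kappa_0+\omega}{1+\omega}. \tag{A.5}$$

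The maximum is attained at the smallest $\lambda_k$, because $\lambda/(1+s\lambda)$ is increasing.

**Part III: The second factor.** Since $\rho_1,\rho_2>1=h_1+h_2$, equation (3.1) gives $a_1>h_2$ and $a_2>h_1$ for large $p$. Thus $r_1r_2<1$. The identity

$$r_2(1+r_1)^2-r_1(1+r_2)^2=(r_2-r_1)(1-r_1r_2)$$

then shows that $F_2\le\max(1,\sqrt{r_1/r_2})$. Moreover, $r_1/r_2=\langle w\rangle/\langle\lambda w\rangle$. We claim that

$$\frac{\langle\lambda\rangle\langle w\rangle}{\langle\lambda w\rangle}\le K^2,\qquad\text{where}\quad K=\frac{1+\sqrt{\kappa_0\omega}}{\sqrt{\kappa_0}+\sqrt\omega}\ge1. \tag{A.6}$$

This is trivial if $\kappa_0=1$. Otherwise, rescale $\lambda$ and $w$ so that both have minimum one, and write $\langle\lambda\rangle=1-\theta+\theta\kappa_0$ with $0<\theta<1$. As functions of $\lambda$, $w$ is convex and $\lambda w$ is concave. Hence

$$\langle w\rangle\le(1-\theta)\omega+\theta,\qquad\langle\lambda w\rangle\ge(1-\theta)\omega+\theta\kappa_0 .$$

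By these bounds and Cauchy–Schwarz, the left side of (A.6) is at most

$$1+\frac{(\kappa_0-1)(\omega-1)}{\omega/\theta+\kappa_0/(1-\theta)}\le1+\frac{(\kappa_0-1)(\omega-1)}{(\sqrt\omega+\sqrt{\kappa_0})^2}=K^2 .$$

Since $\langle\lambda\rangle\ge1/\mu$, we obtain $F_2\le\sqrt\mu\,K$.

**Part IV: The product.** With $x=\sqrt{\kappa_0}\ge1$ and $y=\sqrt\omega\ge1$, we have

$$(1+x^2)(1+y^2)(x+y)-2(1+xy)(x^2+y^2)=(x-1)(y-1)\big[(x+y)(x-1)(y-1)+4xy\big]\ge0.$$

This says that $K(\kappa_0+\omega)/(1+\omega)\le(1+\kappa_0)/2$. Hence $F_1F_2\le\sqrt\mu\,(1+\kappa)/2$, and (A.4) proves the inequality.

**Part V: Optimality.** The factors $F_1,F_2$ do not depend on the models or the noise levels. Consider two families.

- For $\mu=1$, take $\Sigma_1=\mathrm{Id}$ and $\Sigma_2=\kappa^{-1/p}\operatorname{diag}(\kappa,1,\dots,1)$. Since $\mathbb E\|Q\|=O(1/p)$ by Appendix C, we have $R_1-R_2\to0$. So $F_2\to1$ and $s\to\rho_2/\rho_1$. All but one of the $\lambda_k$ are minimal, so (A.5) is asymptotically an equality, with $\omega\to(\rho_1+\kappa\rho_2)/(\rho_1+\rho_2)$. As $\rho_1/\rho_2\to\infty$, the limit of $F_1F_2$ tends to $(1+\kappa)/2$.
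- For $\kappa=1$, take $\Sigma_1=\mu\,\mathrm{Id}$, $\Sigma_2=\mathrm{Id}$ and $\rho_1=\rho_2$. Then $F_1=1$ and $r_1=\mu r_2$, where $r_i=h_i/(\rho_i-h_i)+o(1)$. By monotonicity, this determines the limit of $h_1/h_2$ and places it in $[1,\mu]$. As $\rho_1\downarrow1$, the limit of $r_1r_2$ tends to one, so that of $F_2$ tends to $\sqrt\mu$.

In either family, fix the sample ratios and $L_2$, and take $\beta_2=0$ and $\beta_1=\sqrt D\,e_1$. All coefficients in (A.2) and (A.3) converge. The sum in (A.2) vanishes, and the sum in (A.3) tends to a positive multiple of $D$.

Insert $(g_1,g_2)=(-\epsilon,\epsilon)$ in the limiting equations. For small $\epsilon>0$, (A.2) gives $L_1=L_2\lim F_1F_2-O(\epsilon)$, and (A.3) then gives some $D>0$. Choose $\sigma_1$ and $D$ accordingly. The two equations are equivalent to the invertible system (A.1), so the actual $(g_1,g_2)$ converges to $(-\epsilon,\epsilon)$. Thus one-way transfer occurs with $L_1/L_2$ arbitrarily close to the stated constant. ∎

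### A.2 Proof of Proposition 3.3

(a) Let $\pi_i=\rho_i/\rho$. In the limit, $w_k=h_1=\pi_1$, $\eta_k=h_2=\pi_2$, $q=\pi_1\pi_2$ and $a_i/\rho_i=1-1/\rho$. The sum in (A.2) vanishes. Dividing (A.2) by $\pi_1\pi_2(1-1/\rho)$ gives (3.4).

(b) After a change of variables, the common covariance is $\mathrm{Id}$. Let $N=n_1+n_2$, $D=\|\beta_1-\beta_2\|^2$ and $V=\mathbb E\operatorname{Tr}Q=p/(N-p-1)$. The $N$ feature vectors $x_k$ are exchangeable. Hence the noise contributes $V(n_1\sigma_1^2+n_2\sigma_2^2)/N$ to both test errors.

The vectors $\xi_k=Qx_kx_k^\top(\beta_1-\beta_2)$ sum to $\beta_1-\beta_2$. Their sum over the samples of task 1 is the conditional bias for task 2. By rotational invariance, $\sum_k\mathbb E\|\xi_k\|^2=JD$, where $J=\frac Np\mathbb E[\|x_1\|^2\,x_1^\top Q^2x_1]$. By exchangeability, the expected squared bias for task 2 is

$$\frac{n_1k_1D}{N(N-1)},\qquad\text{where}\quad k_1=n_1-1+n_2J.$$

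To compute $J$, let $W=Q^{-1}$ and write $x_1=W^{1/2}z$. The vector $z$ is independent of $W$ and is distributed as $p$ coordinates of a uniform unit vector in $\mathbb R^N$. Also, $\operatorname{Tr}W\sim\chi^2_{Np}$ is independent of $W/\operatorname{Tr}W$, which gives $\mathbb E[\operatorname{Tr}W\operatorname{Tr}Q]=(Np-2)V$. Therefore

$$J=\frac{(Np-2)V+2p}{p(N+2)}=\frac{(N-2)(p+2)}{(N+2)(N-p-1)} .$$

Collecting terms,

$$\frac N{n_1}G_2=V\Big[\frac{N\sigma_2^2}{n_2-p-1}+\sigma_2^2-\sigma_1^2\Big]-\frac{k_1D}{N-1}.$$

The symmetric formula holds for $G_1$, with $k_2=n_2-1+n_1J$. Eliminating $D$ and substituting $J$ gives

$$\frac{Nk_2}{n_1}G_2-\frac{Nk_1}{n_2}G_1=2(N-1)V\Big[\frac{\sigma_2^2(n_2-\vartheta)}{n_2-p-1}-\frac{\sigma_1^2(n_1-\vartheta)}{n_1-p-1}\Big],$$

where

$$\vartheta=\frac1{N-1}\Big(1+\frac{(N-2)(p+2)}{N+2}\Big)\in(0,1).$$

If $G_2>0\ge G_1$, the last square bracket is positive. The claim follows from $L_j(\{j\})=\sigma_j^2(n_j-1)/(n_j-p-1)$. ∎

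## B Supplementary Materials for the Implications

When we split the coordinates into equal blocks, a bounded number may be left over. On those we set $\Sigma_i=1$ and $\beta_i=0$.

We also use the fact that the squared distances between affinely independent points can be perturbed freely by small amounts. Indeed, the Gram matrix based at one of the points is linear in the squared distances and remains positive definite.

### B.1 Proofs for Section 4.1

**Proof of Theorem 4.1(a).** By Theorem 3.2 with $\kappa=\mu=1$, the loss $L_i$ increases strictly along one-way arcs. So they contain no cycle.

Conversely, number the tasks so that every one-way arc $(i,j)$ has $i<j$. Take $\Sigma_i=\mathrm{Id}$, a common ratio $\rho$, and $\sigma_i^2=1+i\epsilon$. By (4.2),

$$G_j(\{i,j\})\to c\,(T_{ij}-D_{ij}),\qquad c=\frac{\rho}{4\rho-2},\qquad cT_{ij}=\frac{\sigma_j^2}{\rho-1}-\frac{\sigma_i^2+\sigma_j^2}{4\rho-2}.$$

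For $i<j$ we have $T_{ji}<T_{ij}$. As $\epsilon\to0$, all these thresholds tend to the same $T>0$. For each $i<j$, set

- $D_{ij}=T_{ji}-\epsilon$ if both arcs are present;
- $D_{ij}=(T_{ij}+T_{ji})/2$ if only $(i,j)$ is present;
- $D_{ij}=T_{ij}+\epsilon$ if neither is present.

For small $\epsilon$, these are close to the squared distances of a regular simplex, so some $\beta_1,\dots,\beta_t$ realize them. ∎

**Proof of Theorem 4.1(b).** Without model shift, $\hat\beta_S$ is conditionally unbiased, with covariance at most $\max_{i\in S}\sigma_i^2\cdot Q$. Thus

$$te_j(S)\le\max_{i\in S}\sigma_i^2\cdot R_j. \tag{B.1}$$

For $S=\{i,j\}$ we have $R_j=h_j/(\rho_j-h_j)+o(1)$, with $h_j$ bounded away from one. Hence $i$ helps $j$ whenever $\sigma_i\le\sigma_j$. The noise level therefore decreases strictly along missing arcs, so they contain no cycle.

Conversely, number the tasks so that every missing arc $(i,j)$ has $i>j$. The points $e_1+\dots+e_i\in\mathbb R^t$ are affinely independent, with squared distances $|i-j|$. Perturb them to points $v_i$ such that, for $i>j$, the number $\|v_i-v_j\|^2-(i-j)$ is positive if $(i,j)$ is missing and negative otherwise.

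Split the coordinates into equal blocks indexed by $\xi\in\{\pm1\}^t$, and let $\Sigma_i$ equal $\exp(\epsilon\,v_i^\top\xi)$ on block $\xi$. All determinants are one, and the condition numbers tend to one as $\epsilon\to0$. Put

$$\tau_i=e^{-\epsilon^2i/2},\qquad m_{ij}=\lim_p\frac1p\operatorname{Tr}[\Sigma_i^{-1}\Sigma_j]=\prod_{l=1}^t\cosh\big(\epsilon(v_i-v_j)_l\big).$$

Then

$$\log\frac{\tau_im_{ij}}{\tau_j}=\frac{\epsilon^2}2\big(\|v_i-v_j\|^2-(i-j)\big)+O(\epsilon^4).$$

Fix $\epsilon$ so small that, for all $i>j$, the first term determines the sign.

Now take $\rho_i=\Lambda^i$ and $\sigma_i^2=\tau_i(\rho_i-1)$ with $\Lambda$ large, so that $te_j(\{j\})\to\tau_j$. Let $i>j$. Then $\sigma_j<\sigma_i$, so $j$ helps $i$, as required.

For the other direction, take $S=\{i,j\}$ and omit terms that vanish as $p\to\infty$. By (3.1), $a_l/\rho_l=1+O(1/\Lambda)$ for $l\in S$. Hence $a_j/a_i=O(1/\Lambda)$, and

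$$\frac{a_iq_{ij}}{a_j}=m_{ij}+O(1/\Lambda),\qquad q_{jj}=O(\Lambda^{-2}),\qquad R_l=O(1/\rho_i).$$

By (B.1), both test errors are $O(1)$, so $L_l(S)/\rho_l=\tau_l+O(1/\Lambda)$. Equation (3.2) now gives $te_j(S)=\tau_im_{ij}+O(1/\Lambda)$. For large fixed $\Lambda$, task $i$ therefore hurts $j$ if $(i,j)$ is missing, and helps $j$ otherwise. ∎

Part (c) follows from Theorem 4.3.

**Verification of Example 4.2.** Take $S=\{i,j\}$. The covariances differ from $\mathrm{Id}$ by matrices of bounded rank. Thus $R_i-R_j\to0$, $a_i-a_j\to0$, and all four entries of $(q_{lm})$ tend to $1/4$. Dividing (3.3) by $a_j$ gives

$$G_j(S)-\frac{G_i(S)+G_j(S)}{4\rho}=\frac\tau2-B_j+o(1).$$

Only coordinates $j$ and $i$ contribute to $B_j$, and

$$B_j\to\frac{\tau}{(1+\gamma^{\chi_{ij}})^2}+\frac{\tau\gamma}{(1+\gamma)^2}=\frac\tau2\Big(1-\chi_{ij}\frac{\gamma-1}{\gamma+1}\Big).$$

Solving this equation together with the one for $i$ gives (4.1). ∎

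### B.2 Proof of Theorem 4.3

For $c\in\mathbb R^t$ and $j\in S$ with $|S|\ge2$, define

$$c_S=\sum_{i\in S}c_i,\qquad c^S=\sum_{i\in S}c_ie_i,\qquad \Phi_{S,j}(c)=c_j\Big(e_j-\frac{c^S}{c_S}\Big)\Big(e_j-\frac{c^S}{c_S}\Big)^{\!\top}.$$

**Step 1: The functions $\Phi_{S,j}$ are linearly independent on $(1,\sqrt\kappa)^t$.** Suppose $\sum_{S,j}\zeta_{S,j}\Phi_{S,j}=0$ on this cube. Then the relation holds as an identity of rational functions.

Fix $S$. At a generic point of the hyperplane $c_S=0$, no other $c_T$ vanishes, and $c^S\ne0$. Multiply the relation by $c_S^2$ and evaluate at such a point. This gives $\sum_{j\in S}\zeta_{S,j}c_j=0$ on the hyperplane, so $\zeta_{S,j}=\zeta_S$ does not depend on $j$.

The terms belonging to $S$ then sum to

$$\zeta_S\Big(\operatorname{diag}(c^S)-\frac{c^S(c^S)^\top}{c_S}\Big).$$

No other term can cancel this pole, so $\zeta_S=0$.

Finitely many linearly independent functions remain independent on some finite set. Choose such a set $\mathcal C\subset(1,\sqrt\kappa)^t$, and enlarge it to be invariant under permutations of the $t$ entries.

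**Step 2: The covariances.** Split the coordinates into equal blocks indexed by $c\in\mathcal C$, and let $\Sigma_i$ equal $c_i$ on block $c$. These matrices have a common spectrum, and their pairwise shifts have condition number below $\kappa$.

Every permutation of the tasks is induced by a permutation of the coordinates. Hence, within any group $S$, all the $a_i$ are equal and $h_i=1/|S|$. On block $c$ we have $H_i=c_i/c_S$, so each $q_{ij}$ converges to a limit $q_{ij}^S$. With $\tau=\sigma^2/(\rho-1)$, equation (3.3) becomes

$$G_j(S)-\frac1\rho\sum_{i\in S}q^S_{ij}G_i(S)=\tau\Big(1-\frac1{|S|}\Big)-B_j+o(1). \tag{B.2}$$

Let $K_c$ be the Gram matrix of the restrictions of $\beta_1,\dots,\beta_t$ to block $c$. For large $p$, the $K_c$ can be any fixed positive semidefinite matrices. The bias term of task $j$ in group $S$ is

$$B_j=\sum_{c\in\mathcal C}\operatorname{Tr}[K_c\,\Phi_{S,j}(c)]. \tag{B.3}$$

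**Step 3: A point where every group is neutral.** Take

$$K_c^0=\frac\tau{|\mathcal C|}\operatorname{diag}(1/c_1,\dots,1/c_t).$$

Direct expansion gives $\operatorname{Tr}[K_c^0\Phi_{S,j}(c)]=\frac\tau{|\mathcal C|}(1-c_j/c_S)$. By the symmetry of $\mathcal C$, these sum to $\tau(1-1/|S|)$. So at $K^0$, the right side of (B.2) tends to zero for every $(S,j)$.

**Step 4: Perturbation.** By Step 1, the linear map (B.3), from tuples of symmetric matrices to arrays indexed by $(S,j)$, has injective adjoint. It is therefore surjective. Each $K_c^0$ is positive definite. Hence, for every sufficiently small array $\gamma$, there are positive definite $K_c$ with

$$B_j=\tau\Big(1-\frac1{|S|}\Big)-\gamma_{S,j}+\frac1\rho\sum_{i\in S}q_{ij}^S\gamma_{S,i}\qquad\text{for all }(S,j).$$

The system (B.2) is invertible, so $G_j(S)\to\gamma_{S,j}$. ∎

### B.3 Proofs for Section 5

**Proof of Proposition 5.1.** Keep $D=D_{12}$ fixed. By (4.2), $G_j\to c_j(T_j-D)$, where $c_j>0$ and $T_j$ do not depend on $D$. Since (3.4) holds for every $D\ge0$, its $D$ terms cancel, and $T_2-T_1$ is a positive multiple of $L_2-L_1$.

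At $D=0$, a task with the larger noise level gains, as shown after (B.1). Hence $T_2=\max(T_1,T_2)>0$. Any $D$ with $\max(T_1,0)<D<T_2$ works. ∎

**Proof of Proposition 5.2.** Weighting amounts to multiplying $\Sigma_i$ and $\sigma_i^2$ by $\nu_i$. This multiplies the losses and gain of task $i$ by $\nu_i$. For the rescaled tasks, $H_i=h_i\mathrm{Id}$ with $h_i$ proportional to $\nu_ia_i$. By (3.1),

$$\frac{h_1/(\rho_1-h_1)}{h_2/(\rho_2-h_2)}=\frac{\nu_1}{\nu_2}+o(1).$$

The left side increases strictly with $h_1=1-h_2$, so $h_i\to\theta_i$. Now $u_i=a_i\nu_iL_i/\rho_i$ is proportional to $h_iL_i/\rho_i$, so $u_1-u_2\to0$.

The right side of (A.2) equals $2h_1h_2(u_2-u_1)+o(1)$ and thus tends to zero. Both coefficients on its left side have positive limits, and the claim follows. ∎

## C Proof of Lemma 3.1

Write $\xi=O_*(r)$ if $(\mathbb E\|\xi\|^m)^{1/m}\le C_mr$ for every fixed $m$ and all large $p$. Index the samples of the group by $k$, and let $i=i(k)$ be the task of sample $(x_k,y_k)$. Write $\hat\beta=\hat\beta_S$. Let $Q_k$ and $\hat\beta_{(k)}$ be computed without sample $k$. Throughout, $D$ is a deterministic matrix of bounded norm.

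**Basic estimates.** For an $n\times p$ standard Gaussian matrix $Z$ with $n\ge p+4$, and any $s\ge1$, we have [18, Proposition 10.4]

$$\mathbb P\Big(\|Z^\dagger\|\ge \frac{e\sqrt n}{n-p+1}\,s\Big)\le s^{-(n-p)}.$$

Applying this to the samples of one task gives $Q,Q_k=O_*(1/p)$. Hence $R_i=O(1)$, the $a_i$ are bounded above and away from zero, and $\hat\beta,\hat\beta_{(k)}=O_*(1)$.

The matrix $Q_k-Q$ has rank one and norm at most $\|Q_k\|$, so $\operatorname{Tr}[D(Q_k-Q)]=O_*(1/p)$. Revealing the samples one at a time and applying Burkholder's inequality gives $\operatorname{Tr}[DQ]-\mathbb E\operatorname{Tr}[DQ]=O_*(p^{-1/2})$.

Given $Q_k$, the centered moments of $x_k^\top DQ_kx_k$ are controlled by $\|DQ_k\|_F=O_*(p^{-1/2})$. Therefore

$$x_k^\top DQ_kx_k=\mathbb E\operatorname{Tr}[\Sigma_iDQ]+O_*(p^{-1/2}). \tag{C.1}$$

In particular, $d_k:=(1+x_k^\top Q_kx_k)^{-1}=pa_i/n_i+O_*(p^{-1/2})$.

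Let $f_k=y_k-x_k^\top\hat\beta_{(k)}=O_*(1)$. The Sherman–Morrison formula gives

$$Qx_k=d_kQ_kx_k,\qquad y_k-x_k^\top\hat\beta=d_kf_k,\qquad\hat\beta-\hat\beta_{(k)}=d_kf_kQ_kx_k=O_*(p^{-1/2}).$$

The normal equations thus read $\sum_kd_kf_kx_k=0$. Given the other samples, $f_kx_k$ has mean $\Sigma_i(\beta_i-\hat\beta_{(k)})$. Also, $\mathbb Ef_k^2=L_i(S)+O(p^{-1/2})$. All errors below follow from these estimates and Hölder's inequality.

**Step 1: Traces.** Take expectations in $\operatorname{Tr}D=\sum_kd_k\,x_k^\top DQ_kx_k$. By (C.1),

$$\frac1p\operatorname{Tr}D=\mathbb E\operatorname{Tr}[ADQ]+O(p^{-1/2}).$$

Replacing $D$ by $A^{-1}D$ gives

$$\mathbb E\operatorname{Tr}[DQ]=\frac1p\operatorname{Tr}[A^{-1}D]+O(p^{-1/2}). \tag{C.2}$$

The choice $D=\Sigma_j$, together with $a_j(1+R_j)=n_j/p$, proves (3.1).

**Step 2: The mean.** Pair the normal equations with a deterministic unit vector $v$, divide by $p$, and take expectations:

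$$0=\sum_{i\in S}a_i\,v^\top\Sigma_i(\beta_i-\mathbb E\hat\beta)+O(p^{-1/2})=v^\top A(\bar\beta-\mathbb E\hat\beta)+O(p^{-1/2}).$$

The error is uniform in $v$, so $\|\mathbb E\hat\beta-\bar\beta\|=O(p^{-1/2})$.

**Step 3: The variance.** Pair the normal equations with

$$D(\hat\beta-\bar\beta)=D(\hat\beta_{(k)}-\bar\beta)+d_kf_kDQ_kx_k.$$

This gives

$$0=\frac1p\sum_k\mathbb E\big[d_kf_k\,x_k^\top D(\hat\beta_{(k)}-\bar\beta)\big]+\frac1p\sum_k\mathbb E\big[d_k^2f_k^2\,x_k^\top DQ_kx_k\big].$$

In the first sum, $x_k^\top D(\hat\beta_{(k)}-\bar\beta)=O_*(1)$ by independence. Replace $d_k$ by $pa_i/n_i$, average over sample $k$, and then replace $\hat\beta_{(k)}$ by $\hat\beta$. The result is

$$-\mathbb E\big[(\hat\beta-\bar\beta)^\top AD(\hat\beta-\bar\beta)\big]+o(1).$$

By (C.1) and (C.2), the second sum equals

$$\sum_{i\in S}\frac{a_i^2}{\rho_i}L_i(S)\cdot\frac1p\operatorname{Tr}[A^{-1}\Sigma_iD]+o(1).$$

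Taking $D=A^{-1}\Sigma_j$ yields

$$\mathbb E\|\hat\beta-\bar\beta\|_{\Sigma_j}^2=\sum_{i\in S}\frac{a_iq_{ij}}{a_j\rho_i}L_i(S)+o(1).$$

By Step 2, $te_j(S)=B_j+\mathbb E\|\hat\beta-\bar\beta\|_{\Sigma_j}^2+o(1)$. This proves (3.2). ∎
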